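\documentclass[onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{On the hardness of secure network coding with uniform wiretap sets: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Huang, Ho, Langberg and Kliewer. The theorem reduces the question of whether $K$ unicast sessions can approach unit rate with vanishing error to finding the secrecy capacity of a single unicast, in a network where links have unit capacity, any one link may be wiretapped, and every node has private randomness. The reduction is theirs. We replace the series of entropy estimates in their analysis by one four-line inequality, which covers perfect, strong and weak secrecy.
\end{abstract}

\section{Introduction}
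In secure network coding, as formulated by Cai and Yeung \cite{CY}, a message must cross a network and stay hidden from an eavesdropper who observes an unknown set of links. If the links have equal capacity, any $z$ of them may be observed, and all randomness comes from the source, then the best secure rate is determined by the minimum cut \cite{CY}. Unequal capacities or restricted wiretap sets make the problem NP-hard, as shown by Cui, Ho and Kliewer \cite{CHK}. Chan and Grant \cite{CG} embedded general multi-source network coding in secure multicast with restricted wiretap sets, by forcing the embedded network to carry secret keys. Huang, Ho, Langberg and Kliewer \cite{HHLK} let intermediate nodes cancel and replace keys. They thereby embedded the $K$-unicast problem in a secure problem with one destination, unit capacities and one arbitrary wiretapped link.\footnote{The result also appears in \cite{HHLK18}. Our comparisons and equation numbers refer to the arXiv text \cite{HHLK}, which is the version we have read.}

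This paper simplifies the proof of the last result. The main task is to show that a secure code of nearly full rate forces large mutual information between a key $b$ entering the embedded network and the corresponding signal $d$ leaving it. Write $M$ for the message and $c$ for the ciphertext. The proof in \cite[(4)--(18)]{HHLK} shows that each of $H(c)$, $H(d)$ and $H(b)$ is nearly maximal, and that each of $H(c|M,d)$, $H(c|M,b)$, $H(b|M,c)$ and $H(b|d)$ is small. The zero-error argument of \cite[Proposition 1]{CG} has a similar shape.

We need none of these seven estimates, because we do not try to recover the key from the message and the ciphertext. The pair $(M,c)$ is related to $d$ only through $b$, so
\[
I(M;d\,|\,c)\le I(M,c\,;d)\le I(b;d).
\]
Decodability and secrecy make the left side large, and this completes the main task. The inequality itself is classical. It is Shannon's bound on the length of a key \cite{Sh}, in the form for correlated keys that underlies the secret-key bounds of Maurer \cite{Ma} and of Ahlswede and Csisz\'ar \cite{AC}. Our contribution is to observe that it does the work of all the estimates above. The construction, the choice of cut, the use of an outer code and the key replacement scheme are taken from \cite{HHLK}, and we include full proofs for them.

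\section{Model}
A network is a finite directed graph, possibly with parallel links, in which each link has unit capacity. In a code of length $n$, the nodes transmit according to a fixed schedule and each link carries at most $n$ bits in total. Each transmission is a function of the sender's own messages, its private randomness, and what it has received so far. The messages and the private random variables of the nodes are mutually independent. We use the same symbol for a link and for the entire signal on it. Logarithms are to base $2$, and a message of rate $R$ is uniform on a set of size $\lceil 2^{nR}\rceil$.

In the secure problem, a source $S$ sends a message $M$ to a destination $D$. A secrecy rate $R$ is feasible if there are codes of rate $R$ and lengths $n\to\infty$ whose error probability tends to zero and which satisfy, on every link $x$,
\[
I(M;x)=0\ \ \text{(perfect secrecy)},\qquad
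I(M;x)\to0\ \ \text{(strong secrecy)},\qquad\text{or}\qquad
I(M;x)=o(n)\ \ \text{(weak secrecy)}.
\]
Each requirement implies the next. Under each of them, the secrecy capacity is the supremum of the feasible rates.

In the $K$-unicast problem on a network $\mathcal N$, node $S_i$ sends a message to node $T_i$ for $i=1,\dots,K$, with no secrecy requirement. A common rate $r$ is feasible if there are codes of lengths $n\to\infty$, with all messages of rate $r$, whose error probability tends to zero. The unit-rate problem is called feasible if every common rate $r<1$ is feasible, that is, if $(1,\dots,1)$ lies in the capacity region. This is also the sense in which feasibility is established in \cite{HHLK}, where the rates obtained tend to $1$. Zero-error codes of rate exactly $1$ are treated after the theorem.

Apart from elementary information inequalities, we use only the random coding form of the channel coding theorem \cite[Section 7.7]{CT}:
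\begin{quote}
Let $X,Y$ be finite random variables and let $0<\rho<I(X;Y)$. Draw $\lceil2^{m\rho}\rceil$ codewords of length $m$, with all symbols independent and distributed as $X$. Send a uniformly chosen codeword over the memoryless channel $p_{Y|X}$. Then there is a decoder, depending on the codebook, whose error probability averaged over codebooks tends to zero as $m\to\infty$.
\end{quote}

\section{Main Result}
\begin{figure}[h!]
\centering
\begin{tikzpicture}[>=stealth,
  v/.style={circle,draw,minimum size=7.5mm,inner sep=0pt}]
\node[v] (S) at (0,0) {$S$};
\node[v] (P) at (2.5,0) {$P_i$};
\node[v] (Q) at (8.5,0) {$Q_i$};
\node[v] (D) at (11,0) {$D$};
\node[v] (A) at (1.25,1.3) {$A_i$};
\node[v] (F) at (9.75,1.3) {$F_i$};
\node[v] (B) at (2.5,-1.6) {$B_i$};
\node[v] (Si) at (4.6,-1.6) {$S_i$};
\node[v] (Ti) at (6.8,-1.6) {$T_i$};
\draw[dashed,rounded corners] (4,-2.2) rectangle (7.4,-1);
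\node at (5.7,-1.6) {$\mathcal N$};
\draw[->] (S) -- node[below] {$a_i$} (P);
\draw[->] (P) -- node[above] {$c_i$} (Q);
\draw[->] (Q) -- node[below] {$e_i$} (D);
\draw[->] (A) -- (S);
\draw[->] (A) -- (P);
\draw[->] (B) -- (P);
\draw[->] (B) -- node[below] {$b_i$} (Si);
\draw[->] (Ti) -- node[below right] {$d_i$} (Q);
\draw[->] (F) -- (Q);
\draw[->] (F) -- node[above right] {$f_i$} (D);
\end{tikzpicture}
\caption{Branch $i$ of the secure network. The $K$ branches share $S$, $D$ and $\mathcal N$.}
\label{fig}
\end{figure}

Given a $K$-unicast problem on $\mathcal N$, add a source $S$ and a destination $D$. For each $i$, add relays $P_i,Q_i$, key nodes $A_i,B_i,F_i$, and the ten links of Figure \ref{fig}:
\begin{gather*}
a_i:S\to P_i,\quad b_i:B_i\to S_i,\quad c_i:P_i\to Q_i,\quad
d_i:T_i\to Q_i,\quad e_i:Q_i\to D,\quad f_i:F_i\to D,\\
A_i\to S,\quad A_i\to P_i,\quad B_i\to P_i,\quad F_i\to Q_i.
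\end{gather*}
Put $e_{-i}=(e_j)_{j\ne i}$ and $f_{-i}=(f_j)_{j\ne i}$. Four facts, valid for every code, can be read off the graph.\footnote{In \cite{HHLK} the network and the scheme are specified by drawings, which were not available to us. We have reconstructed them from the text, so the auxiliary nodes may be named or drawn differently there. The direction ``$\Rightarrow$'' uses the graph only through (i)--(iv), which the proof in \cite{HHLK} also uses. Fact (i) is the cut behind its (6), and (ii) is stated before its (13). Fact (iii) is what allows it to treat the $B_i$ as sources. Fact (iv) combines the Markov chain stated before its (15) with the independence stated before its (17).}
\begin{enumerate}
\item[(i)] The output of $D$ depends on $M$ only through $(c_i,d_i,e_{-i},f_{-i})$. These are all the links entering $\{Q_i,F_i,D\}$, and no link leaves that set.
\item[(ii)] $f_{-i}$ is independent of $(M,c_i,d_i)$, since the nodes $F_j$ have no inputs and are not upstream of $c_i$ or $d_i$.
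\item[(iii)] The only signals entering $\mathcal N$ are $b_1,\dots,b_K$. They are mutually independent, since the nodes $B_j$ have no inputs.
\item[(iv)] $(M,c_i)\to b_i\to d_i$ is a Markov chain. Indeed, $d_i$ is a function of $b_i$ and the randomness in $\mathcal N$ and at the $B_j$, $j\ne i$, and this randomness is independent of $(M,c_i,b_i)$.
\end{enumerate}

\begin{theorem}[Huang, Ho, Langberg and Kliewer \cite{HHLK}]\label{main}
Under each of perfect, strong and weak secrecy, the network of Figure \ref{fig}, with any one link wiretapped, has secrecy capacity $K$ if and only if the unit-rate $K$-unicast problem on $\mathcal N$ is feasible.
\end{theorem}

\begin{proof}
``$\Rightarrow$''. Take codes achieving a secrecy rate $R$ under any of the three requirements. For every $i$,
\begin{align}
nR-o(n)
&\le I(M;c_i,d_i,e_{-i},f_{-i})
 &&\text{by (i) and Fano's inequality}\nonumber\\
&\le (K-1)n+I(M;c_i,d_i)
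 &&\text{by $H(e_{-i})\le(K-1)n$ and (ii)}\nonumber\\
&\le (K-1)n+I(M;c_i)+I(M,c_i;d_i)
 &&\text{by the chain rule}\nonumber\\
&\le (K-1)n+o(n)+I(b_i;d_i)
 &&\text{by secrecy, (iv) and data processing.}\label{chain}
\end{align}
Let $0<r<1$. If the secrecy capacity is $K$, we may take $R>K-1+r$. By (\ref{chain}) we can then fix one code, of some length $n$, in which $I(b_i;d_i)>nr$ for all $i$.

Run the part of this code inside $\mathcal N$ a total of $m$ times, with fresh randomness each time. Give each session $i$ an independent random codebook of $\lceil2^{mnr}\rceil$ words of length $m$, with independent symbols distributed as $b_i$. In run $t$, node $S_i$ uses the $t$-th symbol of its codeword in place of $b_i$, and $T_i$ computes $d_i$. Averaged over the other codebooks, the other sessions supply inputs with their original joint law, by (iii), independently from run to run. So session $i$ sees the memoryless channel $p_{d_i|b_i}$. By the coding theorem and a union bound, the average probability that some session fails tends to zero as $m\to\infty$. Some choice of codebooks does at least as well as the average. Hence the common rate $r$ is feasible.

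``$\Leftarrow$''. Since $I(b_i;d_i)\le n$, inequality (\ref{chain}) shows that the secrecy capacity is at most $K$. Let $0<r<1$, take a unicast code of length $n$ and common rate $r$, and put $q=\lceil2^{nr}\rceil\le 2^n$. Represent a message $M$ of rate $Kr$ as $(M_1,\dots,M_K)\in\mathbb Z_q^K$. The nodes $A_i,B_i,F_i$ draw uniform keys $U_i,V_i,W_i\in\mathbb Z_q$, respectively, and send them on both of their outgoing links. The network $\mathcal N$ runs the unicast code on $V_1,\dots,V_K$, and $T_i$ sends its estimate of $V_i$ as $d_i$. The remaining signals are
\[
a_i=M_i+U_i,\qquad c_i=a_i-U_i+V_i=M_i+V_i,\qquad e_i=c_i-d_i+W_i.
\]
The destination outputs $e_i-f_i=M_i+V_i-d_i$ for each $i$, so it is correct whenever the unicast code is. Given any value of $M$, the signals $a_i$, $c_i$ and $e_i$ are each uniform, because of the keys $U_i$, $V_i$ and $W_i$, respectively. No other signal involves $M$. Thus $Kr$ is feasible with perfect secrecy, and so under all three requirements. Letting $r\to1$ completes the proof.
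\end{proof}

The zero-error variant noted in \cite{HHLK} also follows from (\ref{chain}): a perfectly secret zero-error code of rate exactly $K$ exists if and only if $\mathcal N$ has a zero-error code of common rate exactly $1$. For such a secure code both $o(n)$ terms vanish, so $I(b_i;d_i)\ge n$. Therefore $b_i$ is uniform on $n$ bits and is a function of $d_i$. By (iii), the $b_i$ themselves serve as the unicast messages, with no outer code. In the other direction, use the scheme above with $q=2^n$.

Finally, the proof gives bounds when the unit-rate problem is infeasible. Let $r^*$ be the supremum of the feasible common rates in $[0,1]$ for $\mathcal N$. The first half of the proof turns a secrecy rate $R$ into every positive common rate below $R-K+1$, and the second half turns a common rate $r<1$ into the secrecy rate $Kr$. Hence, under each of the three requirements, the secrecy capacity $C$ of the network in Figure \ref{fig} satisfies
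\[
Kr^*\le C\le K-1+r^*.
\]

\end{document}
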